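# CHARACTERISATION OF REGULAR INVARIANT EFFICIENT POINTS FOR INFINITELY MANY CRITERIA

Claude

*Autonomous unpublished manuscript*

We study convex problems with infinitely many criteria, each depending on finitely many variables, which are invariant under a finitely generated group acting freely with finitely many orbits. We consider an invariant interior point at which the criteria have curvature of order $q>1$ and satisfy a regularity condition on trade-offs. Such a point is efficient if and only if it has an invariant multiplier, the group is virtually nilpotent, and an integer $D$, computed from the first derivatives by linear algebra, is at most $2q/(q-1)$.

## 1. Introduction

In a convex problem with finitely many criteria, efficient points can be recognised by means of weighted sums. Exact statements are due to Zlobec [20], Boissard [4] and Che-Kim-Kojima-Ryan [8]. Boissard attaches to each criterion $i$ the set $\Psi_i$ of criteria which cannot be improved when $i$ alone is allowed to deteriorate. When these sets are empty, her theorem says that efficiency amounts to the existence of a multiplier. Her objective space is ordered by a pointed polyhedral cone, and is therefore finite dimensional.

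With infinitely many criteria a multiplier is no longer enough, and one would like to know what must be added. Answers are known when the criteria are indexed by dates or by the nodes of an event tree, see Cass [6]; Balasko-Shell [2]; Chattopadhyay-Gottardi [7]; Dognini [10]. Brown's theorem [5] relating admissibility to recurrence is a statistical counterpart. We answer the question for regular invariant points of problems whose symmetry group is an arbitrary infinite finitely generated group.

Let $\Gamma$ be such a group, acting freely and with finitely many orbits on a set $P$ of criteria and on a set $I$ of variables. The variable $x_a$ ranges over a bounded convex subset $E_a$ of a real Banach space $X_a\neq\{0\}$, and $E=\prod_{a\in I}E_a$. Each criterion $f_i:E\to\mathbb R$ is convex and depends only on the variables in a finite set $I_i$. The data are invariant:
$$X_{\gamma a}=X_a,\quad E_{\gamma a}=E_a,\quad I_{\gamma i}=\gamma I_i,\quad f_{\gamma i}(\gamma x)=f_i(x),$$
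where $(\gamma x)_a=x_{\gamma^{-1}a}$. With $F=(f_i)_{i\in P}$ and the componentwise order, the problem reads
$$(P)\quad\begin{cases}\min & F(x)\\ x\in E.\end{cases}$$

Let $x^*$ be an invariant interior point at which the curvature has order $q$. Suppose that $x^*$ is regular, a condition which holds in particular when the first order analogues of the sets $\Psi_i$ are empty. Theorem 3 states that $x^*$ is efficient exactly when it has an invariant multiplier and
$$D\leqslant \frac{2q}{q-1}.$$
Here $D=\infty$ unless $\Gamma$ has a nilpotent subgroup of finite index. In that case the derivatives at $x^*$ determine a filtration of a nilpotent Lie algebra, and $D$ is the sum of the dimensions of its terms. When the condition fails, all the criteria can be strictly improved at once. Points which are not invariant, or not regular, are not characterised here.

For sufficiency we approximate the multiplier by finitely supported weights, in the spirit of Stein [18], using logarithmic test functions as in Gu-Huang-Sun [14]. For necessity we turn trade-offs into a family of random walks and show that a suitable combination of them spreads over a volume $R^D$ in about $R^2$ steps. This step borrows from the Nash inequality method of Varopoulos-Saloff-Coste-Coulhon [19] and from Pansu's rescaling of nilpotent groups [15]. For a single walk with drift, the filtration goes back to Raugi [17]; see also Alexopoulos [1] and Bénard-Breuillard [3].

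Section 2 contains the definitions. Section 3 gives the sufficient condition, the necessary condition, the characterisation and a multiplier rule with constraints. Section 4 treats particular cases.

## 2. Definitions and properties

Let $P_0$ and $I_0$ be sets of representatives of the orbits, and put $P_a=\{i\in P: a\in I_i\}$. The sets $I_i$ and $P_a$ have bounded cardinalities. We write $\mathbf 1_i$ for the indicator of $i$, and $u\lesssim v$ when $u\leqslant cv$ for a constant $c$ depending only on the data and on choices fixed once and for all. For families $h=(h_a)_{a\in I}$ with $h_a\in X_a$, the norm of $\ell^q$ is $\|h\|_q=(\sum_a\|h_a\|^q)^{1/q}$.

**Definition 1:** A point $x^*\in E$ is *efficient* if there is no $x\in E$ with $F(x)\leqslant F(x^*)$ and $F(x)\neq F(x^*)$.

Throughout, $x^*$ is invariant, $x_a^*\in\operatorname{int}E_a$ for all $a$, and each $f_i$ is differentiable at $x^*$, with partial derivatives $g_{ia}\in X_a^*$. Thus $g_{\gamma i,\gamma a}=g_{ia}$. We set
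$$(Ah)_i=\sum_{a\in I_i}g_{ia}h_a,\qquad (A^*\mu)_a=\sum_{i\in P_a}\mu_i g_{ia},$$
$$R_i(x)=f_i(x)-f_i(x^*)-(A(x-x^*))_i .$$
By convexity, $R_i\geqslant0$.

**Definition 2:** The curvature at $x^*$ has *order* $q>1$ if there is $K>0$ such that, for all $x\in E$, $i\in P$ and $a\in I$,
$$R_i(x)\leqslant K\sum_{b\in I_i}\|x_b-x_b^*\|^q,\qquad \sum_{j\in P_a}R_j(x)\geqslant K^{-1}\|x_a-x_a^*\|^q. \tag{1}$$

We assume this from now on and put $p=q/(q-1)$. Criteria which are strongly convex in their variables and have Lipschitz derivatives give $q=2$.

**Definition 3:** An *invariant multiplier* is a function $\lambda:P\to[0,\infty)$, constant on the orbits, with $\lambda\ne0$ and $A^*\lambda=0$.

**Definition 4:** For $i\in P$, let $\Psi_i$ be the set of $j\neq i$ such that, for every finitely supported $h$,
$$(Ah)_k\leqslant0\ \text{ for all }k\neq i\quad\Longrightarrow\quad (Ah)_j=0 .$$
The point $x^*$ is *regular* if, for every $i\in P$ and every finite $J\subset P$, some translate $\gamma J$ is disjoint from $\Psi_i$.

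By convexity, if $j$ can be improved at the expense of $i$ alone by changing finitely many variables, then $j\notin\Psi_i$. So $x^*$ is regular whenever the sets of [4], formed with such changes, are empty. The relation $j\notin\Psi_i$ is transitive, as one sees by combining two directions in the form $h+\varepsilon h'$.

**Proposition 1.** *If there is no invariant multiplier, some $x\in E$ satisfies $f_i(x)<f_i(x^*)$ for all $i$. If $x^*$ is regular, an invariant multiplier is strictly positive and unique up to a factor.*

PROOF: For invariant $\lambda$ and $h$ we have
$$\sum_{i\in P_0}\lambda_i(Ah)_i=\sum_{a\in I_0}(A^*\lambda)_ah_a, \tag{2}$$
since both sides sum $\lambda_ig_{ia}h_a$ over the orbits of pairs $(i,a)$. If there is no invariant multiplier, Gordan's alternative in $\mathbb R^{P_0}$ therefore gives an invariant $h$ with $(Ah)_i<0$ for all $i$. By (1), the point $x^*+th$ is suitable for small $t>0$.

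Let $x^*$ be regular, $\lambda$ an invariant multiplier and $i\in P$. There is $j\notin\Psi_i$ with $\lambda_j>0$. If $j\ne i$, take a finitely supported $h$ with $(Ah)_j<0$ and $(Ah)_k\leqslant0$ for $k\neq i$. Then $\sum_k\lambda_k(Ah)_k=0$ forces $\lambda_i>0$. If $\lambda'$ is another invariant multiplier and $t=\min_i\lambda'_i/\lambda_i$, then $\lambda'-t\lambda$ is non-negative and has a zero, so it vanishes. ∎

Suppose that $\Gamma$ is virtually nilpotent. We then replace it by any torsion-free nilpotent subgroup of finite index and speak of *the nilpotent case*. Regularity is preserved: apply Definition 4 to the union of the translates of $J$ by representatives of the left cosets.

We recall Malcev's theory [16, Chapter II], [9, Chapter 5]. The group $\Gamma$ is a cocompact lattice in a simply connected nilpotent Lie group. We identify the latter with its Lie algebra $\mathfrak g$, the product $xy$ being given by the Campbell-Hausdorff formula. The set $\Gamma$ lies between two additive lattices of $\mathfrak g$. The homomorphisms $\Gamma\to\mathbb R$ correspond to the linear forms on $\mathfrak a=\mathfrak g/[\mathfrak g,\mathfrak g]$.

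**Definition 5:** Let $\lambda$ be a strictly positive invariant multiplier. In the nilpotent case, let $H$ be the space of those $\chi\in\mathfrak a^*$ for which there is $\psi:P\to\mathbb R$ with
$$\psi(\gamma i)=\chi(\gamma)+\psi(i),\qquad A^*(\lambda\psi)=0. \tag{3}$$
Let $V\subset\mathfrak a$ be the annihilator of $H$. Put $\mathfrak g_1=\mathfrak g$, let $\mathfrak g_2$ be the inverse image of $V$ in $\mathfrak g$, and set
$$\mathfrak g_k=\sum_{j=1}^{k-1}[\mathfrak g_j,\mathfrak g_{k-j}]\quad(k\geqslant3),\qquad D=\sum_{k\geqslant1}\dim\mathfrak g_k .$$
If $\Gamma$ is not virtually nilpotent, we set $D=\infty$.

System (3) is a finite linear system. Its unknowns are $\chi$ and the values of $\psi$ on $P_0$, and the second equation need only be imposed on $I_0$.

We have $[\mathfrak g_j,\mathfrak g_k]\subset\mathfrak g_{j+k}$. By induction, the $\mathfrak g_k$ decrease and $\mathfrak g_k$ lies in the term of index $\lceil k/2\rceil$ of the lower central series. So $D$ is finite in the nilpotent case.

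Write $\mathfrak g_k=\mathfrak m_k\oplus\mathfrak g_{k+1}$ and choose linear coordinates $x_\alpha$ adapted to $\mathfrak g=\bigoplus\mathfrak m_k$. The coordinates on $\mathfrak m_k$ receive the weight $w_\alpha=k$, and degrees of polynomials are computed with these weights. Then $\sum w_\alpha=D$, and the coordinates of weight one form a basis of $H$. Let $\delta_t$ be multiplication by $t^k$ on $\mathfrak m_k$, and let
$$B_R=\{x\in\mathfrak g:\ |x_\alpha|\leqslant R^{w_\alpha}\text{ for all }\alpha\}.$$

**Proposition 2.** *In the nilpotent case, the following hold.*

1. *If $f$ is a polynomial of degree at most $m$, then*
$$f(xy)=f(x)+\sum_{w_\alpha=1}f_\alpha(x)\,y_\alpha+\tilde f(x,y), \tag{4}$$
*where the polynomials $f_\alpha$ have degree at most $m-1$, and the polynomial $\tilde f$ has degree at most $m-2$ in $x$.*
2. *$R^D\lesssim\#(\Gamma\cap B_R)\lesssim R^D$ for $R\geqslant1$.*
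3. *The limit $x\circ y=\lim_{t\to\infty}\delta_{1/t}(\delta_tx\,\delta_ty)$ exists locally uniformly and is a group law with inverse $-x$. The projection onto $\mathfrak a$ is a homomorphism for this law, and the only subgroup of $(\mathfrak g,\circ)$ which projects onto $\mathfrak a$ is $\mathfrak g$.*

PROOF: An iterated bracket of elements of $\mathfrak m_{k_1},\dots,\mathfrak m_{k_l}$ lies in $\mathfrak g_{k_1+\dots+k_l}$. Hence $(xy)_\alpha$ has total degree at most $w_\alpha$ in $(x,y)$, and $f(xy)$ has total degree at most $m$. Sorting its terms by their degree in $y$ gives (4). Statement 2 holds for any additive lattice, hence for $\Gamma$.

The degree bound shows that the limit in 3 exists. It is the Campbell-Hausdorff product of the nilpotent bracket which assigns to $x\in\mathfrak m_j$, $y\in\mathfrak m_k$ the $\mathfrak m_{j+k}$-component of $[x,y]$. By the definition of $\mathfrak g_k$, the derived algebra of this bracket contains $\mathfrak m_k$ for $k\geqslant3$. Since $[\mathfrak g,\mathfrak g]=[\mathfrak m_1,\mathfrak m_1]+\mathfrak g_3$, this derived algebra is the subspace $[\mathfrak g,\mathfrak g]$. So $\mathfrak a$ is the abelianisation of $(\mathfrak g,\circ)$. A subgroup of a nilpotent group which projects onto the abelianisation is the whole group. ∎

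## 3. Characterisation of efficient points

We begin with sufficiency, for which regularity is not needed.

**Theorem 1.** *Suppose that $x^*$ has a strictly positive invariant multiplier $\lambda$ and that $D\leqslant2p$. Then $x^*$ is efficient, and every $h\in\ell^q$ with $Ah\leqslant0$ satisfies $Ah=0$.*

PROOF: Let $\mu\geqslant0$ be finitely supported and put $m_a=\min_{i\in P_a}\mu_i$. Since $R_i\geqslant0$, (1) gives
$$\sum_am_a\|x_a-x_a^*\|^q\lesssim\sum_i\mu_iR_i(x).$$
By Young's inequality and the boundedness of the sets $E_a$, for every $x\in E$,
$$\sum_i\mu_i\big(f_i(x^*)-f_i(x)\big)\lesssim\sum_aG_a,\qquad G_a=\min\Big\{\frac{\|(A^*\mu)_a\|^p}{m_a^{p-1}},\ \|(A^*\mu)_a\|\Big\}, \tag{5}$$
the first entry being omitted when $m_a=0$. We construct weights for which the right side is small.

For each coordinate of weight one, let $\psi_\alpha$ solve (3) with $\chi(x)=x_\alpha$. For $i\in P_0$, let $\Theta(i)\in\mathfrak m_1$ have the coordinates $\psi_\alpha(i)$, and put $\Theta(\gamma i)=\gamma\Theta(i)$. Then $\Theta(i)_\alpha=\psi_\alpha(i)$ for all $i\in P$ whenever $w_\alpha=1$.

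Let $M$ be a common multiple of the weights and
$$N(x)=1+\sum_\alpha x_\alpha^{2M/w_\alpha}.$$
This polynomial has degree $2M$, and a polynomial of degree at most $m$ is $O(N^{m/2M})$. For $a=\gamma b$ with $b\in I_0$, put $N_a=N(\gamma)$ and $\rho_a=N_a^{1/2M}$. By Proposition 2,
$$\#\{a:\rho_a\leqslant R\}\lesssim R^D\leqslant R^{2p}\qquad(R\geqslant1). \tag{6}$$

Apply (4) to $N(\gamma\Theta(j))$ for $j\in P_b$. In the sum $\sum_{j\in P_b}\lambda_jN(\gamma\Theta(j))g_{jb}$, the first two groups of terms disappear, because $A^*\lambda=0$ and $A^*(\lambda\psi_\alpha)=0$. Hence, for $i\in P_a$,
$$|N(\Theta(i))-N_a|\lesssim N_a/\rho_a,\qquad \|(A^*(\lambda\,N\circ\Theta))_a\|\lesssim N_a/\rho_a^2 .$$
Put $l(i)=\log N(\Theta(i))$ and $l_a=\log N_a$. Taylor's formula for the logarithm gives a constant $c$ with
$$|l(i)-l_a|\leqslant c/\rho_a\quad(i\in P_a),\qquad\|(A^*(\lambda l))_a\|\leqslant c/\rho_a^2 . \tag{7}$$
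The finitely many $a$ with $\rho_a$ small are covered by enlarging $c$.

For $T\geqslant1$ set
$$\varphi(i)=(1-l(i)/T)_+,\qquad\varphi_a=(1-l_a/T)_+,\qquad\varepsilon_a=c/(T\rho_a),\qquad\mu=\lambda\varphi^{2p}.$$
The support of $\mu$ is finite, and $|\varphi(i)-\varphi_a|\leqslant\varepsilon_a$ on $P_a$.

*Case $\varphi_a\geqslant2\varepsilon_a$.* Here $\varphi_a^{2p}\lesssim m_a$. Expanding $t^{2p}$ at $\varphi_a$ and using (7), we get
$$\|(A^*\mu)_a\|\lesssim\frac{\varphi_a^{2p-1}}{T\rho_a^2}+\varphi_a^{2p-2}\varepsilon_a^2\lesssim\frac{\varphi_a^{2p-2}}{T\rho_a^2}.$$

*Case $\varphi_a<2\varepsilon_a$.* Here $\varphi\leqslant3\varepsilon_a$ on $P_a$, so $\|(A^*\mu)_a\|\lesssim\varepsilon_a^{2p}$.

In both cases $G_a$ and $\|(A^*\mu)_a\|^p$ are $\lesssim T^{-p}\rho_a^{-2p}$. They vanish unless $l_a\leqslant T+c$. By (6), each dyadic range of $\rho_a$ contributes a bounded amount to $\sum\rho_a^{-2p}$, and $O(T)$ ranges occur. Therefore
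$$\sum_aG_a+\|A^*\mu\|_p^p\lesssim T^{1-p}.$$

Let $T\to\infty$, so that $\mu_i\to\lambda_i>0$ for each $i$. If $F(x)\leqslant F(x^*)$, then (5) gives $F(x)=F(x^*)$. If $h\in\ell^q$ and $Ah\leqslant0$, then
$$\mu_i|(Ah)_i|\leqslant-\sum_a(A^*\mu)_ah_a\leqslant\|A^*\mu\|_p\|h\|_q,$$
which gives $Ah=0$. ∎

Necessity requires three propositions. In them, $x^*$ is regular and $\lambda$ is its invariant multiplier. We put
$$(Lh)_i=-\lambda_i(Ah)_i .$$
The operator $L$ commutes with the action of $\Gamma$, and $\sum_i(Lh)_i=0$ for finitely supported $h$. We fix $o\in P_0$ and identify $\gamma\in\Gamma$ with $\gamma o\in P$.

For a probability $\pi$ on $\Gamma$, write $\pi*h=\sum_\gamma\pi(\gamma)\,\gamma h$. For functions on $\Gamma$ this is the usual convolution. Since the action is free,
$$\|\pi*h\|_s\leqslant\|\pi\|_s\|h\|_1\qquad(s\geqslant1). \tag{8}$$

**Definition 6:** A probability $\sigma$ on $\Gamma$ is a *transfer of cost at most $\kappa$* if $\sigma-\mathbf 1_o=Lh$ for some $h$ with $\|h\|_1\leqslant\kappa<\infty$.

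Costs are convex under mixtures. They are subadditive under convolution, because $\sigma*\sigma'-\mathbf 1_o=L(h+\sigma*h')$.

**Proposition 3.** *There are transfers $\nu_0,\dots,\nu_r$ with the following properties.*

1. *For some $g_0\in\Gamma$ and some finite symmetric generating set $W$, the transfer $\nu_0$ is positive at $g_0$ and on $Wg_0$.*
2. *In the nilpotent case, all polynomials are integrable for each $\nu_j$, and the means $v_j\in\mathfrak a$ of the $\nu_j$ span $V$.*

PROOF: Call a probability $\sigma$ on $P$ a *step from $i$* if $\sigma=\mathbf 1_i+Lh$ with $h$ finitely supported. Let $J$ be finite, and choose $\gamma J$ disjoint from $\Psi_i$. Each $j\in\gamma J\setminus\{i\}$ has a finitely supported direction $h$ with $(Lh)_j>0$ and $Lh\geqslant0$ outside $i$. A small positive multiple of the sum of these directions gives a step from $i$ which is positive on $\gamma J$.

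For $i\in P_0$, choose a step $Q(i,\cdot)=\mathbf 1_i+Lh^i$ giving positive mass to $\Gamma o$, and extend $Q$ and $h^i$ to all $i$ by invariance. Let $(Z_n)$ be the Markov chain with kernel $Q$, and $\tau=\min\{n\geqslant0:Z_n\in\Gamma o\}$. The tail of $\tau$ decreases geometrically.

Start the chain with a step $\sigma$ from $o$ as its initial law, and let $\hat\sigma$ be the law of $Z_\tau$. Then
$$\hat\sigma-\sigma=L\Big(\sum_{n\geqslant0}\sum_i\Pr(Z_n=i,\ \tau>n)\,h^i\Big),$$
and the argument of $L$ has $\ell^1$ norm $\lesssim\mathbb E\tau$. So $\hat\sigma$ is a transfer, and $\hat\sigma\geqslant\sigma$ on $\Gamma o$.

Let $W'$ be a finite symmetric generating set. Choose $\sigma$ positive at some $g_0$ and on $g_0W'$. Then $\nu_0=\hat\sigma$ and $W=g_0W'g_0^{-1}$ satisfy 1.

Consider the nilpotent case. The word length of $Z_\tau$ is $O(1+\tau)$, so polynomials are integrable for each $\hat\sigma$. It remains to show that a form $\chi\in\mathfrak a^*$ has mean zero under every $\hat\sigma$ exactly when $\chi\in H$. The means then span $V$, and we keep finitely many of them.

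Let $\chi\in H$, and take $\psi$ as in (3) with $\psi(o)=0$. For finitely supported $h$ we have $\sum_k(Lh)_k\psi(k)=0$. Thus $\psi(Z_n)$ is a martingale with mean zero and bounded increments. By optional stopping, $\chi$ has mean zero under $\hat\sigma$.

Let $\chi\notin H$, and put $\psi(i)=\mathbb E[\chi(Z_\tau)\mid Z_0=i]$. This function satisfies the first equation of (3), and hence not the second. So there is a finitely supported $h$ with $\sum_k(Lh)_k\psi(k)\neq0$. This number is unchanged when $h$ is translated, since $Lh$ has sum zero. We may therefore assume that some step $\sigma$ from $o$ is positive on the support of $Lh$. For small $\varepsilon>0$, the function $\sigma'=\sigma+\varepsilon Lh$ is also a step from $o$. The means of $\chi$ under $\hat\sigma$ and $\hat\sigma'$ are $\sum\sigma_k\psi(k)$ and $\sum\sigma'_k\psi(k)$. They differ, so one of them is not zero. ∎

We fix these transfers, and measure word length with respect to $W$. Let $d=D$ in the nilpotent case. Otherwise, let $d$ be any fixed number greater than $2p$.

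**Definition 7:** For $R\geqslant1$, a set $S=S^{-1}\subset\Gamma$ is *$R$-large* if it contains all elements of word length at most $R$, and $\nu_j^{*k}(S)\geqslant1/2$ for all $j$ and all $k\leqslant R^2$.

**Proposition 4.** *For each $R\geqslant2$ there is a positive integer $m\lesssim\log R$ such that $R^d\lesssim\#S^m$ for every $R$-large set $S$.*

PROOF: By Gromov's theorem [13], in the form of [11], a group whose word balls satisfy a fixed polynomial bound for infinitely many integer radii is virtually nilpotent. Outside the nilpotent case we can therefore take $m=1$.

In the nilpotent case, we claim that there is $n_0$ such that
$$\Gamma\cap B_R\subset S^{n_0}(\Gamma\cap B_{R/2}) \tag{9}$$
for all $R\geqslant n_0$ and all $R$-large $S$. Since $S$ is also large for smaller radii, we can iterate (9) down to the finite set $\Gamma\cap B_{n_0}$, whose elements have bounded word length. This gives $\Gamma\cap B_R\subset S^m$ with $m\lesssim\log R$, and Proposition 2 concludes.

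Suppose that the claim is false. There are $R_n\geqslant n$, $R_n$-large sets $S_n$, and elements
$$\gamma_n\in\Gamma\cap B_{R_n},\qquad\gamma_n\notin S_n^n(\Gamma\cap B_{R_n/2}).$$
Take limits along a free ultrafilter. Let $\Lambda$ be the set of limits of bounded sequences $\delta_{1/R_n}s_n$, where $s_n\in S_n^k$ for some $k$ independent of $n$. By Proposition 2, $\Lambda$ is a subgroup of $(\mathfrak g,\circ)$.

We show that $\Lambda$ projects onto $\mathfrak a$. Identify $\mathfrak a$ with $\mathfrak m_1\oplus V$. The dilation $\delta_t$ acts on these summands by $t$ and $t^2$.

For $s\in W$ and $t\in[0,1]$, the element $s^{\lfloor tR_n\rfloor}$ belongs to $S_n$. Its rescaled limit is $t$ times the $\mathfrak m_1$-component of $s$. These components span $\mathfrak m_1$, so the projection of $\Lambda$ contains $\mathfrak m_1$.

Next fix $j$, and put $Uf(x)=\sum_y\nu_j(y)f(xy)$. The coordinates of weight one have mean zero under $\nu_j$. By (4), $U-1$ therefore lowers the degree of a polynomial by at least two. Applying the binomial formula to $U^k$ and $f(x)=x_\alpha^2$, we obtain
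$$\sum_y\nu_j^{*k}(y)\,y_\alpha^2=U^kf(0)\lesssim k^{w_\alpha}.$$
Let $t\in[0,1]$ and $k_n=\lfloor tR_n^2\rfloor$. By Chebyshev's inequality, there is a constant $c$ such that, with $\nu_j^{*k_n}$-probability greater than $1/2$, an element lies in $B_{cR_n}$ and its projection is within $cR_n$ of $k_nv_j$. Some $s_n\in S_n$ has both properties. The projection of its rescaled limit has $V$-component $tv_j$. Hence the projection of $\Lambda$ contains $V$ as well.

By Proposition 2, $\Lambda=\mathfrak g$. Thus $\delta_{1/R_n}\gamma_n$ has the same limit as $\delta_{1/R_n}s_n$ for some $k$ and some $s_n\in S_n^k$. Then $\delta_{1/R_n}(s_n^{-1}\gamma_n)$ tends to $0$, so $s_n^{-1}\gamma_n\in B_{R_n/2}$ for some $n\geqslant k$. This contradicts the choice of $\gamma_n$. ∎

**Proposition 5.** *For each integer $R\geqslant2$ there is a transfer $\sigma$ of cost $\lesssim R^2(\log R)^3$ with $\|\sigma\|_\infty\lesssim R^{-d}$.*

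PROOF: Let $0<\eta<1/4$, and suppose that a probability $\pi$ on $\Gamma$ satisfies
$$\Big\|\frac{\pi+\pi*\nu_j^{*k}}2\Big\|_2^2\geqslant(1-\eta)\|\pi\|_2^2\qquad\text{for all $j$ and all }k\leqslant R^2. \tag{10}$$
Put $u=\pi/\|\pi\|_2$ and $\theta(g)=\|u*\mathbf 1_g-u\|_2$. Then $\theta(g^{-1})=\theta(g)$ and $\theta(gg')\leqslant\theta(g)+\theta(g')$. From (10) we get $\langle u,u*\nu_j^{*k}\rangle\geqslant1-2\eta$, that is,
$$\sum_g\nu_j^{*k}(g)\,\theta(g)^2\leqslant4\eta. \tag{11}$$

Put $u_k=u*\nu_0^{*k}$. For $k\leqslant R^2$ we have $\|u_k-u\|_2\leqslant2\sqrt\eta$ and $\|u_k\|_2\geqslant1-2\eta$. The quantities
$$\|u_k\|_2^2-\|u_{k+1}\|_2^2=\frac12\sum_{g,g'}\nu_0(g)\nu_0(g')\|u_k*\mathbf 1_g-u_k*\mathbf 1_{g'}\|_2^2,\qquad0\leqslant k<R^2,$$
have sum at most $4\eta$, so one of them is at most $4\eta/R^2$. For this $k$, the terms with $g=sg_0$ and $g'=g_0$ give
$$\|u_k*\mathbf 1_s-u_k\|_2\lesssim\sqrt\eta/R\qquad(s\in W).$$
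It follows that $\theta(g)\lesssim\sqrt\eta$ when $g$ has word length at most $R$. Together with (11), this shows that $S=\{g:\theta(g)\leqslant c\sqrt\eta\}$ is $R$-large for a suitable constant $c\geqslant3$.

Choose $\eta=(cm)^{-2}$, with $m$ as in Proposition 4. For $g\in S^m$ we then have $\theta(g)\leqslant1$, that is, $\langle u*\mathbf 1_g,u\rangle\geqslant1/2$. Hence
$$\tfrac12\#S^m\leqslant\sum_{g\in\Gamma}\langle u*\mathbf 1_g,u\rangle=\|u\|_1^2=\|\pi\|_2^{-2}.$$
So (10) implies $\|\pi\|_2^2\leqslant c'R^{-d}$ for a constant $c'$.

Now start from $\pi=\mathbf 1_o$. As long as $\|\pi\|_2^2>c'R^{-d}$, condition (10) fails for some $j$ and $k$, and we replace $\pi$ by $(\pi+\pi*\nu_j^{*k})/2$. This multiplies $\|\pi\|_2^2$ by at most $1-\eta$ and adds $O(R^2)$ to the cost. The process stops after $O(\eta^{-1}\log R)=O((\log R)^3)$ replacements. Finally, $\sigma=\pi*\pi$ satisfies $\|\sigma\|_\infty\leqslant\|\pi\|_2^2$. ∎

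We can now show that the bound of Theorem 1 is necessary at a regular point.

**Theorem 2.** *Suppose that $x^*$ is regular and has an invariant multiplier, and that $D>2p$. Then for each $i\in P$ there is $h^i\in\ell^q$ with $Ah^i=-\mathbf 1_i$. Moreover, for every $z\in\ell^1(P)$ of sufficiently small norm, there is $x\in E$ with*
$$x-x^*\in\ell^q,\qquad F(x)\leqslant F(x^*)-z.$$
*In particular, all the criteria can be strictly improved at once.*

PROOF: Let $\sigma_n$ be given by Proposition 5 for $R=2^n$, with $\sigma_n-\mathbf 1_o=Lk^n$ and $\|k^n\|_1\lesssim4^nn^3$. Put $\pi_0=\mathbf 1_o$ and $\pi_n=\pi_{n-1}*\sigma_n$. Then $\|\pi_n\|_\infty\lesssim2^{-nd}$. Since $\pi_n$ is a probability, $\|\pi_n\|_q\lesssim2^{-nd/p}$. By (8),
$$\|\pi_{n-1}*k^n\|_q\lesssim n^3\,2^{n(2-d/p)}.$$
As $d>2p$, the series $k=\sum_{n\geqslant1}\pi_{n-1}*k^n$ converges in $\ell^q$. We have $L(\pi_{n-1}*k^n)=\pi_n-\pi_{n-1}$, so $Lk=-\mathbf 1_o$. Thus $h^o=-\lambda_ok$ satisfies $Ah^o=-\mathbf 1_o$. Doing this for each $o\in P_0$ and translating, we obtain a family $(h^i)_{i\in P}$ which is bounded in $\ell^q$.

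The operator $By=\sum_iy_ih^i$ is bounded from $\ell^1(P)$ to $\ell^q$, and $ABy=-y$. Put $\Phi(h)_i=K\sum_{a\in I_i}\|h_a\|^q$. By Hölder's inequality,
$$\|\Phi(h)-\Phi(h')\|_1\lesssim(\|h\|_q+\|h'\|_q)^{q-1}\|h-h'\|_q .$$
If $\varepsilon$ is small and $\|z\|_1\leqslant\varepsilon$, the map $y\mapsto z+\Phi(By)$ is therefore a contraction of the closed ball of radius $2\varepsilon$ in $\ell^1(P)$. Let $y$ be its fixed point. For small $\varepsilon$ the point $x=x^*+By$ lies in $E$, and by (1),
$$F(x)-F(x^*)\leqslant ABy+\Phi(By)=-z .$$
The last assertion follows by taking all the $z_i$ positive. ∎

Putting the two theorems together yields the main result.

**Theorem 3.** *Let $x^*$ be an invariant interior point of $(P)$ which is regular and at which the curvature has order $q>1$. The following statements are equivalent.*

1. *$x^*$ is efficient.*
2. *$x^*$ has an invariant multiplier, and there is no $h\in\ell^q$ with $Ah\leqslant0$ and $Ah\neq0$.*
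3. *$x^*$ has an invariant multiplier, $\Gamma$ is virtually nilpotent, and $D\leqslant2q/(q-1)$.*

*When they fail, some $x\in E$ satisfies $f_i(x)<f_i(x^*)$ for every $i\in P$.*

PROOF: If there is no invariant multiplier, all three statements fail, and Proposition 1 provides $x$. Otherwise the multiplier is strictly positive. If $D\leqslant2p$, all three hold by Theorem 1. If $D>2p$, all three fail by Theorem 2, which provides $x$. ∎

The improvement in Theorem 2 cannot be found by finite or periodic changes. If $x$ differs from $x^*$ in finitely many variables, then
$$\sum_i\lambda_i\big(f_i(x)-f_i(x^*)\big)=\sum_i\lambda_iR_i(x)\geqslant0,$$
so $x$ does not dominate $x^*$. By (2), the same argument applies, with sums over representatives, when $x$ is invariant under a subgroup of finite index.

Constraints can be included as follows. Let $P=P'\cup P''$ be an invariant partition with $P'\neq\emptyset$, and consider
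$$(P')\quad\begin{cases}\min & (f_i(x))_{i\in P'}\\ x\in E, & f_k(x)\leqslant0\quad(k\in P'').\end{cases}$$

**Corollary 1.** *Suppose that $f_k(x^*)=0$ for $k\in P''$, and that the whole family $(f_i)_{i\in P}$ satisfies the hypotheses of Theorem 3. Then $x^*$ is efficient for $(P')$ if and only if this family has an invariant multiplier and $D\leqslant2q/(q-1)$.*

PROOF: A point efficient for $(P)$ at which the constraints are active is efficient for $(P')$. If the condition fails, the point $x$ of Theorem 3 is feasible for $(P')$ and dominates $x^*$. ∎

## 4. Characterisations in particular cases

For quadratic curvature the possible cases form a short list. We write $r=\dim V$.

**Corollary 2.** *Under the hypotheses of Theorem 3 with $q=2$, the point $x^*$ is efficient if and only if it has an invariant multiplier and one of the following holds.*

1. *$\Gamma$ contains $\mathbb Z^n$ with finite index, and $n+r\leqslant4$.*
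2. *$\Gamma$ contains a lattice of the three dimensional Heisenberg group with finite index, and $r=0$.*

PROOF: If $\mathfrak g=\mathbb R^n$ is abelian, then $D=n+r$. Otherwise $\dim\mathfrak g\geqslant3$ and $\dim\mathfrak g_2\geqslant1+r$. In this case $D\leqslant4$ forces $\mathfrak g$ to be the three dimensional Heisenberg algebra and $r=0$, and then $D=4$. ∎

Every subspace $V$ occurs. Let $\Gamma$ be torsion-free nilpotent, with a finite symmetric generating set $W$. Take $P=I=\Gamma$, let $x_\gamma=(u_\gamma,v^1_\gamma,\dots,v^r_\gamma)$ range over the Euclidean unit ball, and put
$$f_\gamma(x)=\sum_{s\in W}(u_{\gamma s}-u_\gamma)+\sum_{l=1}^r\sum_{s\in W}c_{ls}(v^l_{\gamma s}-v^l_\gamma)+\|x_\gamma\|^q .$$
At $x^*=0$ the constant $1$ is a multiplier. The direction $u=-\mathbf 1_\gamma$, $v=0$ improves the neighbours of $\gamma$ to first order at the expense of $\gamma$ alone, so all the $\Psi_\gamma$ are empty by transitivity. By (3), $V$ is spanned by the images in $\mathfrak a$ of the vectors $\sum_sc_{ls}s$, and these images are arbitrary.

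For the three dimensional Heisenberg group, $r=0,1,2$ gives $D=4,6,8$. The point $0$ is then efficient exactly for $q\leqslant2$, $q\leqslant3/2$ and $q\leqslant4/3$ respectively. In general $D$ depends on the position of $V$ as well as on its dimension. For the five dimensional Heisenberg group and $r=2$, one finds $D=9$ if the bracket vanishes on $V$, and $D=10$ otherwise.

Regularity cannot be omitted from Theorem 3. For $f_\gamma(x)=|x_\gamma|^q$, the point $0$ is efficient whatever the group.

Our last application determines a critical exponent for random walks which need not be symmetric. Let $\nu$ be a probability on $\Gamma$ whose support is finite and generates $\Gamma$ as a semigroup. On $[-1,1]^\Gamma$ consider
$$f_\gamma(u)=\sum_g\nu(g)u_{\gamma g}-u_\gamma+|u_\gamma|^q .$$
As above, $0$ is regular and has the multiplier $1$. Let $D(\nu)$ be the corresponding value of $D$. If $\Gamma$ is torsion-free nilpotent, (3) shows that $V$ is spanned by the mean of $\nu$ in $\mathfrak a$.

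**Corollary 3.** *For such a probability $\nu$ and for $q>1$, the inequality*
$$u_\gamma\geqslant\sum_g\nu(g)u_{\gamma g}+u_\gamma^q\qquad(\gamma\in\Gamma)$$
*has a non-zero non-negative solution if and only if $D(\nu)>2q/(q-1)$.*

PROOF: Such a solution satisfies $u\leqslant1$, and $u/2$ dominates $0$. Conversely, if $u$ dominates $0$, then $u\neq0$ and $|u_\gamma|^q\leqslant u_\gamma-\inf u$ for all $\gamma$. This forces $\inf u=0$, so $u$ is a non-negative solution. Theorem 3 now applies. ∎

For symmetric $\nu$, non-existence under the corresponding bound on volume growth is contained in [14, Theorem 1.2]. On $\mathbb Z^n$, $n\geqslant3$, the threshold is the classical exponent $n/(n-2)$ when the mean is zero. When the mean is not zero, it is Fujita's exponent $1+2/(n-1)$ for $n-1$ space dimensions [12].
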